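# The price of Doublethink: Bayesian familywise error control can require almost exponentially large effects, whatever the prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing by posterior odds is a closed testing procedure, so it controls the strong-sense familywise error rate (FWER) at some level. One might hope that a well-chosen prior could hold that level at, say, 0.05 and remain powerful. Here we show that for some nearly orthogonal designs no prior can. We study the normal linear model with known variance and $\nu$ variables, counting errors over all intersection null hypotheses. For large $\nu$, we construct a design whose correlation matrix has all eigenvalues close to 1, and a distribution of effects under which almost all variables have $z$-scores above $\exp(c\nu/\log\nu)$. For every prior, the expected proportion of variables discovered at posterior odds $\tau'$ is at most the FWER at a fixed lower threshold $\tau$, plus an arbitrarily small constant on which $c$ depends. Bonferroni correction needs $z$-scores of order $\sqrt{\log\nu}$ only. If the posterior is allowed $k$ false variables, with $\log\nu\le k\le\nu/\log\nu$, the $z$-score that the best prior needs on the worst nearly orthogonal design is $\exp\{\Theta(\nu/k)\}$. For $k=0$, our bounds on the exponent differ by a factor of order $\log\nu$.

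*Keywords*: Bayesian model averaging, closed testing procedure, familywise error rate, lower bound, variable selection

## 1. Introduction

Closed testing is the standard route to strong-sense FWER control (Marcus, Peritz and Gabriel, 1976). Fryer, Arning and Wilson (2025), hereafter FAW, observed that thresholding posterior odds is a closed testing procedure for any prior. For their 'Doublethink' prior they derived the level of control, pointwise in the parameters, as the sample size grows. The method has since been applied at biobank scale (Arning, Fryer and Wilson, 2026).

FAW prove a uniform result only for two variables under a minimum effect size. Otherwise they find that correlation inflates the error rate, and they suggest grouping correlated variables or changing the prior. How much could such changes achieve?

Earlier work gives grounds for optimism. Chang and Berger (2016) found good false positive properties for Bayesian tests of mutually exclusive hypotheses under dependence. Castillo and Roquain (2020) obtained uniform false discovery rate guarantees for spike-and-slab procedures with independent observations. Ghosh and Chakrabarti (2026) approximate a class of step-down procedures by Bayes rules under arbitrary covariance.

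There are also negative results. Cohen and Sackrowitz (2005) showed that the step-up procedure is inadmissible. Leeb and Pötscher (2008) showed that pointwise guarantees for sparse estimators can conceal poor worst-case risk. Correlation causes false selections by the lasso (Zhao and Yu, 2006; Su, Bogdan and Candès, 2017) and can make subset selection suboptimal (Ji and Jin, 2012). Zhang, Wainwright and Jordan (2017) proved prediction lower bounds for local optima under coordinate-separable penalties. These results concern particular procedures or classes of penalty, and leave room for a prior tailored to the design.

In this paper we prove a lower bound for all priors, at a fixed error level and any sample size $n\ge\nu$. In the normal linear model with known variance, we construct nearly orthogonal designs on which a Bayesian test with FWER control has essentially trivial power against almost exponentially large effects. Power is measured at a threshold above the one used for error control, by an arbitrarily small fixed margin. We then allow the posterior $k$ false variables and determine the order of the exponent for $\log\nu\le k\le\nu/\log\nu$.

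The proof borrows three familiar devices: exact cancellation of effects, as in the non-uniformity results of Robins et al. (2003); double counting by switchings (see Wormald, 1999); and random expanding graphs (Pinsker, 1973). All the facts needed are proved below.

## 2. Bayesian and frequentist tests can be compared at a fixed error level

**Definition 1 (Regression problem).** We observe $\boldsymbol y\sim\mathcal N_n(X\beta,\sigma^2I)$ with $\sigma$ known. The $\nu$ columns of $X$ are linearly independent, with squared length $n$. The *design* is the correlation matrix $\Sigma=X^TX/n$.

Projecting $\boldsymbol y/\sigma$ onto the column space gives the sufficient statistic
$$Y=m+Z\in\mathbb R^\nu,\qquad Z\sim\mathcal N_\nu(0,I),\qquad m=\frac{\sqrt n}{\sigma}\sum_j\beta_jx_j,$$
where the $x_j$ are unit vectors with Gram matrix $\Sigma$. Let $a_j$ be the unit vector orthogonal to every $x_i$, $i\ne j$, with $\langle a_j,x_j\rangle>0$. The *$z$-score*
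$$z_j(m)=\langle a_j,m\rangle$$
is $\beta_j$ divided by its least squares standard error in the full model. We write $S=\{j:\beta_j\neq0\}$ and call the other variables *null*.

**Definition 2 (Bayesian test).** A prior $\Pi$ is any probability distribution on $\beta$. It may depend on $X$ and $n$. The posterior probability $\Pi(T\mid y)$ that the support of $\beta$ is the model $T$ is proportional to
$$g_T(y)=\int_{\{\beta:\ \operatorname{supp}\beta=T\}}\exp\{\langle m,y\rangle-|m|^2/2\}\,\mathrm d\Pi(\beta).$$
The Bayesian test at threshold $\tau$ rejects a hypothesis whose posterior probability is at most $1/(1+\tau)$. We write $\mathrm{PO}_j$ for the posterior odds against $\beta_j=0$.

Every $m$ with support $T$ is orthogonal to $a_i$ for $i\notin T$. Hence
$$g_T(y+\lambda a_i)=g_T(y)\qquad\text{for all } i\notin T,\ \lambda\in\mathbb R.\tag{1}$$
Apart from non-negativity, this is the only property of the weights $g_T$ that our lower bound uses.

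**Definition 3 (Familywise error rate with tolerance $k$).** For an integer $k\ge0$, let
$$\mathrm{FWER}_k(\tau)=\sup_\beta\ \Pr\left\{\Pi\big(|T\setminus S|\le k\mid Y\big)\le\frac1{1+\tau}\ ;\ \beta\right\}.$$

For $k=0$ this is the strong-sense FWER of FAW. Some true intersection null hypothesis is rejected exactly when the hypothesis that all null variables are null is rejected.

For $k>0$ the requirement is weaker. An error occurs only when the test declares that a group consisting entirely of null variables contains more than $k$ effects. This relaxes simultaneous bounds on the number of true discoveries (Goeman and Solari, 2011) by an additive slack $k$.

**Definition 4 (Detection threshold).** Fix a level and a power, $0<\alpha<\pi<1$, and thresholds $0<\tau<\tau'$. Let $z^*_k(\Sigma)$ be the infimum of those $z>0$ for which some prior satisfies

1. $\mathrm{FWER}_k(\tau)\le\alpha$, and
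2. $\Pr(\mathrm{PO}_j\ge\tau';\beta)\ge\pi$ for all $j$ and $\beta$ with $|z_j|\ge z$.

For $\varepsilon\in(0,1)$, let $z^*(\nu,k)$ be the supremum of $z_k^*(\Sigma)$ over designs with all eigenvalues in $[1-\varepsilon,1+\varepsilon]$.

Two examples show what one might expect.

**Example 1 (Bonferroni correction).** Reject $\beta_j=0$ when $|\langle a_j,Y\rangle|\ge\sqrt{2\log(2\nu/\alpha)}$, and reject any group containing a rejected variable. This leave-one-out procedure has FWER at most $\alpha$ for every design. It has power $\pi$ once $|z_j|\ge\sqrt{2\log\nu}+O(1)$.

**Example 2 (Exactly orthogonal design).** Let $\Sigma=I$. Include each variable independently with prior odds $\mu=\nu^{-1}\log(1+\alpha\tau)$, giving its $z$-score a standard normal prior. Then $\mathrm{PO}_j=\mu\,2^{-1/2}\exp(\langle a_j,Y\rangle^2/4)$, which has expectation $\mu$ when $\beta_j=0$.

The posterior odds against the intersection of the true nulls therefore have expectation at most $(1+\mu)^\nu-1\le\alpha\tau$. Markov's inequality gives $\mathrm{FWER}_0(\tau)\le\alpha$, so $z_0^*(I)=O(\sqrt{\log\nu})$.

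## 3. A posterior cannot avoid variables whose effects can be cancelled unseen

Suppose that moving the mean along the directions $a_i$, $i\in A$, makes variable $j$ null. By (1), a model that contains $j$ but avoids $A$ has the same weight before and after the move. It cannot tell that it has acquired a false variable. The next lemma turns this into an inequality.

**Definition 5 (Switches).** Fix a design and a reference mean $m^*$. A *switch* $e$ consists of a target variable $j(e)$, a set $A(e)$ of other variables, and a vector $\Delta_e$. We require that $z_i(m^*-\Delta_e)=0$ for every $i$ in the *footprint* $F(e)=\{j(e)\}\cup A(e)$. We consider a finite family of switches, each of one of two kinds:

- *hidden*: $\Delta_e\in\operatorname{span}\{a_i:i\in A(e)\}$;
- *faint*: $A(e)=\emptyset$ and $\Delta_e=a_{j(e)}$.

Switches $e$ and $e'$ are *compatible* if $\langle a_i,a_{i'}\rangle=0$ for all $i\in F(e)$ and $i'\in F(e')$. A *configuration* $\eta$ is a set of pairwise compatible switches, and its mean is
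$$m(\eta)=m^*-\sum_{e\in\eta}\Delta_e .$$
By compatibility, the footprints in $\eta$ are disjoint, and all their variables are null under $m(\eta)$.

Fix $t\ge0$. For a model $T$, define two counts.

- $K(\eta,T)$ is the number of footprints in $\eta$ that meet $T$.
- $N(\eta,T,Z)$ is the number of switches $e$ that are compatible with every member of $\eta$ and satisfy $T\cap F(e)=\{j(e)\}$. A faint switch is counted only if $\langle a_{j(e)},Z\rangle\le t$.

**Lemma 1 (Switching inequality).** Let $p>0$. Draw a configuration with probability $Q(\eta)\propto p^{|\eta|}$, and let $Y=m(\eta)+Z$ with $Z\sim\mathcal N_\nu(0,I)$ independent of $\eta$. For every prior and every $k\ge0$,
$$\mathbb E\sum_T\Pi(T\mid Y)\,N(\eta,T,Z)\,\mathbb I\{K(\eta,T)\le k\}\ \le\ \exp(t+1)\,\frac{k+1}{p}.$$

*Proof.* For $e\in\eta$, put
$$\mathcal A(\eta,e)=\{T:\ T\cap F(e)=\{j(e)\},\ K(\eta,T)\le k+1\}.$$
Adding a switch $e$ to a configuration $\eta^-$ gives $\eta=\eta^-\cup\{e\}$, with $Q(\eta^-)=Q(\eta)/p$. The models for which $e$ contributes to the sum at $\eta^-$ are those in $\mathcal A(\eta,e)$, subject to the condition on $Z$ if $e$ is faint.

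*Hidden switches.* Fix $Z$, $\eta$ and a hidden $e\in\eta$. Split the models with $K(\eta,T)\le k+1$ into three classes: $\mathcal A(\eta,e)$, those that miss $F(e)$, and the rest. Let $w_1,w_2,w_3$ be their total weights at $m(\eta)+Z$.

The first two classes avoid $A(e)$, so by (1) they have the same weights at $m(\eta^-)+Z$. If $w_1>0$, then
$$\Pi\big(\mathcal A(\eta,e)\mid m(\eta^-)+Z\big)\le\frac{w_1}{w_1+w_2}\le\frac{w_1+w_3}{w_1+w_2+w_3}.$$
If $w_1=0$, the left side is zero.

The right side is the posterior probability at $m(\eta)+Z$ that $T$ meets $F(e)$, conditional on $K(\eta,T)\le k+1$. These probabilities sum over $e\in\eta$ to at most $k+1$. Multiplying by $Q(\eta)/p$, summing over $\eta$ and averaging over $Z$ shows that hidden switches contribute at most $(k+1)/p$.

*Faint switches.* Now hold the observation $y$ fixed. Let $\varphi$ be the density of $Z$. If $\langle a_{j(e)},y-m(\eta^-)\rangle\le t$, then
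$$\varphi\{y-m(\eta^-)\}\le\exp(t+\tfrac12)\,\varphi\{y-m(\eta)\}.$$
So faint switches contribute at most
$$\frac{\exp(t+\frac12)}{p}\sum_\eta Q(\eta)\int\sum_{e\in\eta}\Pi\big(\mathcal A(\eta,e)\mid y\big)\,\varphi\{y-m(\eta)\}\,\mathrm dy .$$
Each model belongs to at most $k+1$ of the classes $\mathcal A(\eta,e)$. This contribution is therefore at most $\exp(t+\frac12)(k+1)/p$.

Finally, $1+\exp(t+\frac12)\le\exp(t+1)$. ∎

Only the faint switches need to be small. Hidden switches may cancel effects of any size.

## 4. For some nearly orthogonal designs, every posterior admits false variables or misses nearly all true ones

We arrange the variables in layers, with effects that halve from one layer to the next. Each effect can be cancelled by a hidden switch in the following layer, and effects in the last layer can be cancelled by faint switches. A large model must either thin out at some layer or reach the last one. In both cases it is exposed to many switches.

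**Theorem 1 (Lower bound for all priors).** For $\varepsilon,\delta\in(0,1)$ there are $c>0$ and $\nu_0$ with the following property. For every $\nu\ge\nu_0$, $n\ge\nu$ and integer $0\le k\le c\nu$, there are a design with all eigenvalues in $[1-\varepsilon,1+\varepsilon]$ and a finitely supported distribution $Q$ for $\beta$ such that:

(a) With $Q$-probability at least $1-\delta$, at least $(1-\delta)\nu$ variables have
$$z_j\ \ge\ \exp\left(\frac{c\,\nu}{k+\log\nu}\right).$$

(b) For every prior $\Pi$, when $\beta\sim Q$,
$$\mathbb E\ \Pi\big(|T|\ge\delta\nu\ \text{ and }\ |T\setminus S|\le k\ \big|\ Y\big)\le\delta .$$

*Proof.* By Lemma 1. See Appendix A. ∎

The design and $Q$ are chosen before the prior, so the prior may be tailored to both.

**Corollary 1 (Power is essentially bounded by the error rate).** In the setting of Theorem 1, let $0<\tau<\tau'$, and put $\gamma=1/(1+\tau)-1/(1+\tau')$. Let $R$ be the number of variables with $\mathrm{PO}_j\ge\tau'$. For every prior, when $\beta\sim Q$,
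$$\frac{\mathbb E R}{\nu}\ \le\ \mathrm{FWER}_k(\tau)+\frac{2\delta}{\gamma}.$$

*Proof.* The event $\Pi(|T\setminus S|\le k\mid Y)>1/(1+\tau)$ fails with probability at most $\mathrm{FWER}_k(\tau)$. When it holds, every $j$ with $\mathrm{PO}_j\ge\tau'$ satisfies $\Pi(j\in T,\ |T\setminus S|\le k\mid Y)\ge\gamma$. Summing over $j$ gives
$$\gamma R\le\sum_T\Pi(T\mid Y)\,|T|\,\mathbb I\{|T\setminus S|\le k\}\le\delta\nu+\nu\,\Pi\big(|T|\ge\delta\nu,\ |T\setminus S|\le k\mid Y\big).$$
Take expectations, using Theorem 1(b) on this event and $R\le\nu$ off it. ∎

For instance, take $k=0$, $\tau=9$, $\tau'=10$ and $\delta$ small. Any prior with FWER at most 0.05 then discovers at most 6% of the variables on average. On the same data, Bonferroni correction at level 0.05 discovers almost all of them.

**Remark 1 (Grouping by correlation does not help).** Every pairwise correlation in the design is at most $\varepsilon$ in absolute value. FAW's relaxed criterion $\mathrm{FWER}_\rho$, which makes variables with absolute correlation above $\rho$ indivisible, therefore equals the ordinary FWER for every $\rho\ge\varepsilon$.

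**Remark 2 (Other weights and unknown variance).** Theorem 1(b) holds for any non-negative weights that satisfy (1) and have a positive finite sum. This includes BIC weights, tempered posteriors and the Doublethink formula.

If $\sigma$ is unknown, the weights also depend on $|\boldsymbol y|^2$, and (1) holds with that statistic fixed. Take the true $\sigma=1$, so that $|\boldsymbol y|^2=|Y|^2+\chi^2_{n-\nu}$ with independent summands. Let $n\to\infty$ with $\nu$ and the $z$-scores fixed. Omitting the term $|Y|^2$ then changes the joint law of $(\eta,Y,|\boldsymbol y|^2)$ by $o(1)$ in total variation. After omitting it, we can condition on the chi-squared variable. So Theorem 1(b) holds with bound $\delta+o(1)$, uniformly over joint priors on $(\beta,\sigma)$.

## 5. A prior on model size attains the exponent when $\log\nu\le k\le\nu/\log\nu$

For the upper bound we keep Zellner's (1986) $g$-prior within models, as Doublethink does, and change only the prior on model size.

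**Definition 6 (Geometric size penalty).** Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $\Sigma$. Let $r^2$ be the $\max(1-\alpha,\pi)$ quantile of $\chi^2_\nu$. Put
$$\Gamma=4\{\nu+\log\max(\tau',1/\tau)\},\qquad u_i=(r^2+\Gamma)\,(2\kappa+2)^{(\nu-i)/(k+1)},\quad i=0,\dots,\nu .$$
Fix $g\ge1$. Give model $T$ prior probability proportional to
$$(1+g)^{|T|/2}\exp\left\{\frac{g\,u_{|T|}}{2(1+g)}\right\}.$$
Given $T$, let $m$ be centred normal on $V_T=\operatorname{span}\{x_j:j\in T\}$, with variance $g$ in each direction.

**Theorem 2 (Upper bound for every design).** The proper prior of Definition 6 has $\mathrm{FWER}_k(\tau)\le\alpha$. With probability at least $\pi$, it gives $\mathrm{PO}_j\ge\tau'$ simultaneously for all $j$ with $|z_j|\ge2\sqrt{u_0}$. Hence, for a constant $C_0$ depending only on $\alpha,\pi,\tau,\tau'$,
$$z^*_k(\Sigma)\le C_0\sqrt\nu\,(2\kappa+2)^{\nu/(2k+2)} .$$

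*Proof.* See Appendix B. ∎

**Corollary 2 (Trade-off between false variables and detectable effects).** Fix $\varepsilon,\alpha,\pi,\tau,\tau'$ as in Definition 4. There are $c,C>0$ such that, for all large $\nu$ and $0\le k\le\nu/\log\nu$,
$$\frac{c\,\nu}{k+\log\nu}\ \le\ \log z^*(\nu,k)\ \le\ \frac{C\,\nu}{k+1}.$$
The lower bound holds for all $k\le c\nu$. In particular:

1. $\log z^*(\nu,k)=\Theta(\nu/k)$ for $\log\nu\le k\le\nu/\log\nu$.
2. Under ordinary FWER control, $\log z^*(\nu,0)=\nu^{1-o(1)}$.
3. A tolerance of order $\nu/\log\nu$ is necessary and sufficient for a threshold polynomial in $\nu$.
4. Bonferroni's threshold $O(\sqrt{\log\nu})$ requires a tolerance of order at least $\nu/\log\log\nu$.

*Proof.* Choose $\delta$ so that $\pi(1-\delta)^2>\alpha+2\delta/\gamma$. Suppose a prior met both conditions of Definition 4 at the $z$-score of Theorem 1(a). It would have $\mathbb ER/\nu\ge\pi(1-\delta)^2$, contradicting Corollary 1. This gives the lower bound.

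The upper bound follows from Theorem 2, because $\kappa\le(1+\varepsilon)/(1-\varepsilon)$ and $\log\nu=O\{\nu/(k+1)\}$ in the stated range. The four consequences follow by substitution. ∎

## 6. Discussion

Every Bayesian test is a closed testing procedure, but Bayesian tests can fall far short of the simplest such procedure. The reason is (1): the weight of a model ignores the data in directions outside that model. A leave-one-out test uses those directions to learn whether an apparent effect survives adjustment. A posterior can use them only by giving weight to larger models, whose extra variables are then exposed to the same problem.

Our results do not contradict the pointwise limits of FAW, since the effects in Theorem 1 scale with $n^{-1/2}$. They show that changing the prior cannot give uniform error control with ordinary power on all nearly orthogonal designs. The contrast with Example 2 is large, because for any fixed $\varepsilon>0$ the worst-case threshold rises from $O(\sqrt{\log\nu})$ to $\exp(\nu^{1-o(1)})$. Bayesian false discovery rate guarantees under a correct prior are unaffected.

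The results have several limitations.

- For $k=0$, a factor $\log\nu$ separates the two exponents. It comes from a union bound over layers, and we do not know whether it is necessary.
- The proof uses the margin $\tau'>\tau$, although any fixed margin suffices.
- The error rate includes group hypotheses, as in FAW. We make no claim about control of individual hypotheses alone.
- The design is constructed and the constant $c$ is very small. The theorem rules out general guarantees, but does not predict behaviour in a particular data set.

Methods that violate (1) escape the bound. These include re-estimating the prior from the same data, and confirming Bayesian discoveries with leave-one-out tests. Restrictions on the effects, such as a minimum size, also lie outside its scope.

## Appendix A. Proof of Theorem 1

*Step 1. Choose the constants.* Put $\theta=\delta/5$ and $D=\lceil2/\theta^2\rceil$. Let $s\ge(24D/\varepsilon)^2$ be a power of two, and choose $t\ge0$ with $s\exp(-t^2/2)\le\theta\delta/4$. Set
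$$p=\frac{\theta}{200\,sD^2},\qquad C_1=\max\left\{\frac{12D}{\theta},\ \frac{2\exp(t+1)}{p\theta\delta}\right\},\qquad c=\frac{\theta}{8sC_1}.$$
These depend only on $\varepsilon$ and $\delta$. Define
$$M=\lceil C_1(k+\log\nu)\rceil,\qquad L=\lfloor\nu/(sM)\rfloor .$$
For large $\nu$ and all $k\le c\nu$,
$$sM\le\theta\nu,\qquad L\ge\frac{\nu}{4sC_1(k+\log\nu)}.\tag{A1}$$

*Step 2. Construct an expanding graph.* We need a bipartite graph $G$ with $M$ vertices on each side and maximum degree at most $D$, such that
$$\text{any two sets of at least }\theta M\text{ vertices, on opposite sides, are joined by an edge.}\tag{A2}$$
Take the union of $D$ independent uniform perfect matchings. One matching has no edge between a given pair of such sets with probability at most $(1-\theta)^{\theta M}$, as is seen by exposing its edges in turn. So (A2) fails with probability at most $4^M\exp(-\theta^2MD)<1$, and a suitable $G$ exists.

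*Step 3. Construct the design.* Arrange $sML$ variables into $L$ *layers*, each made of $M$ *cells* of $s$ variables. Fewer than $sM$ variables remain, and we call them spare. Join the cells of each layer $l<L$ to those of layer $l+1$ by a copy of $G$. Joined cells are *neighbours*.

Let $H$ be the Sylvester–Hadamard matrix of order $s$. Its entries are $\pm1$, its operator norm is $\sqrt s$, and every row has at least $s/2$ entries equal to $+1$.

Define a symmetric matrix $\Omega$ with unit diagonal as follows. For a cell in layer $l$ and a neighbour in layer $l+1$, the corresponding block is $4H/s$, and the transposed block is its transpose. All other off-diagonal entries are zero.

The adjacency matrix of $G$ has norm at most $D$, so
$$\|\Omega-I\|\le2\cdot\frac4s\cdot D\sqrt s\le\frac\varepsilon3 .$$

Take unit vectors $a_j$ with Gram matrix $\Omega$, and let the $x_j$ be the dual basis, normalized to unit length. These $a_j$ are then the vectors of Definition 1, and $\Sigma$ is $\Omega^{-1}$ rescaled to unit diagonal. The eigenvalues and diagonal entries of $\Omega^{-1}$ lie between $1/(1+\varepsilon/3)$ and $1/(1-\varepsilon/3)$. Hence the eigenvalues of $\Sigma$ lie in
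$$\left[\frac{1-\varepsilon/3}{1+\varepsilon/3},\ \frac{1+\varepsilon/3}{1-\varepsilon/3}\right]\subseteq[1-\varepsilon,1+\varepsilon].$$
This design can be realized for every $n\ge\nu$.

*Step 4. Define the switches.* Define $m^*$ by $z_j(m^*)=2^{L-l}$ for $j$ in layer $l$, and $z_j(m^*)=0$ for spare $j$.

For each variable $j$ in a layer $l<L$, and each neighbour of its cell in layer $l+1$, define one hidden switch. Let $A$ consist of $s/2$ variables $i$ in that neighbour with $\Omega_{ji}=4/s$, and put
$$\Delta=2^{L-l-1}\sum_{i\in A}a_i .$$
The vectors $a_i$, $i\in A$, are orthonormal, so $z_i(m^*-\Delta)=0$ for $i\in A$. Moreover,
$$z_j(m^*-\Delta)=2^{L-l}-\frac s2\cdot\frac4s\cdot2^{L-l-1}=0 .$$

For each $j$ in layer $L$ we have $z_j(m^*)=1$, so $\Delta=a_j$ defines a faint switch.

Draw $\eta$ as in Lemma 1, and let $Q$ also denote the resulting distribution of $\beta$.

*Step 5. Show that few cells are disturbed.* Call a cell *clean* if no footprint in $\eta$ meets it or any of its neighbours. Clean cells have two properties.

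- Their variables have the same $z$-scores under $m(\eta)$ as under $m^*$.
- A switch whose footprint lies in clean cells is compatible with every member of $\eta$.

Call $\eta$ *regular* if every layer has at most $\theta M$ cells that are not clean.

Only switches with targets in layers $l-2,\dots,l+1$ can disturb layer $l$, and there are at most $4sDM$ of them. Each disturbs at most $2(2D+1)\le6D$ cells. So if layer $l$ violates regularity, $\eta$ contains at least $b=\lceil\theta M/(6D)\rceil$ of these switches.

Any given set of $b$ switches is contained in $\eta$ with probability at most $p^b$. This is because deleting them maps the configurations containing them injectively to configurations. Layer $l$ therefore violates regularity with probability at most
$$\binom{4sDM}{b}p^b\le\left(\frac{12\,sDMp}{b}\right)^b\le\left(\frac{72\,sD^2p}{\theta}\right)^b=0.36^{\,b}\le\exp(-b)\le\nu^{-2}.$$
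The last inequality uses $M\ge(12D/\theta)\log\nu$. Summing over layers, $\eta$ is regular with probability at least $1-1/\nu$.

*Step 6. Prove (a).* Let $\eta$ be regular, and consider the variables in clean cells of the layers $l\le(1-\theta)L$. By (A1), their number is at least
$$(1-\theta)sM\{(1-\theta)L-1\}\ge(1-2\theta)\nu-2sM\ge(1-\delta)\nu .$$
Their $z$-scores are at least $2^{\theta L}$, which by (A1) is at least $\exp\{c\nu/(k+\log\nu)\}$.

*Step 7. Show that every large model is exposed to many switches.* Let $\mathcal G$ be the event that $\eta$ is regular and that at most $\theta M$ variables in layer $L$ have $\langle a_j,Z\rangle>t$. By Step 5 and Markov's inequality, for large $\nu$,
$$\Pr(\mathcal G^{\mathsf c})\le\frac1\nu+\frac{s\exp(-t^2/2)}{\theta}\le\frac\delta2 .$$
We claim that, on $\mathcal G$,
$$|T|\ge\delta\nu\quad\Longrightarrow\quad N(\eta,T,Z)\ge\theta M.\tag{A3}$$

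Call a layer *heavy* if $T$ meets at least $3\theta M$ of its cells. If no layer were heavy, then $|T|\le3\theta\nu+sM\le4\theta\nu<\delta\nu$. So there is a last heavy layer $l$, and $T$ meets at least $2\theta M$ clean cells in it.

Suppose $l=L$. At least $\theta M$ of these cells contain no variable with $\langle a_j,Z\rangle>t$. Choose a variable of $T$ in each. The corresponding faint switches are all counted by $N$.

Suppose $l<L$. Layer $l+1$ is not heavy, so it has at least $(1-4\theta)M\ge\theta M$ clean cells that $T$ misses. By (A2), fewer than $\theta M$ cells of layer $l$ have no neighbour among them. Thus at least $\theta M$ clean cells of layer $l$ meet $T$ and have a clean neighbour in layer $l+1$ that $T$ misses. In each such cell, choose a variable of $T$ and its hidden switch into that neighbour. These switches are distinct, and all are counted by $N$. This proves (A3).

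*Step 8. Prove (b).* The footprints in $\eta$ are disjoint and null, so $|T\setminus S|\le k$ implies $K(\eta,T)\le k$. By (A3) and Lemma 1,
$$\mathbb E\,\Pi\big(|T|\ge\delta\nu,\ |T\setminus S|\le k\mid Y\big)\le\Pr(\mathcal G^{\mathsf c})+\frac{\exp(t+1)(k+1)}{p\,\theta M}\le\frac\delta2+\frac\delta2 .$$
The last inequality uses $M\ge C_1(k+1)$. ∎

## Appendix B. Proof of Theorem 2

*Step 1. Express the posterior through scores.* Let $d_T$ be the distance from $Y$ to $V_T$. The normal prior on $V_T$ has Bayes factor
$$(1+g)^{-|T|/2}\exp\left\{\frac{g\,(|Y|^2-d_T^2)}{2(1+g)}\right\}$$
against the empty model. Therefore
$$\Pi(T\mid Y)\propto\exp\left\{\frac{g\,\ell(T)}{2(1+g)}\right\},\qquad \ell(T)=u_{|T|}-d_T^2 .$$
Since $g\ge1$, a deficit of $\Gamma$ in the score $\ell$ reduces the weight by a factor of at least $\exp(\Gamma/4)$. By the choice of $\Gamma$,
$$2^\nu\exp(-\Gamma/4)<\min(\tau,1/\tau').\tag{B1}$$
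From now on we work on the event $|Z|\le r$, which has probability $\max(1-\alpha,\pi)$. On this event $d_S\le r$.

*Step 2. Bound the distance to an intersection.* Write $Y=\sum_jv_jx_j$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $\Sigma$. For every model $T$,
$$\lambda_{\min}\sum_{j\notin T}v_j^2\le d_T^2\le\lambda_{\max}\sum_{j\notin T}v_j^2 .$$
The complement of $S\cap T$ is the union of the complements of $S$ and $T$. Hence
$$d_{S\cap T}^2\le\kappa\,(d_S^2+d_T^2).\tag{B2}$$

*Step 3. Control the error rate.* Suppose $|T\setminus S|\ge k+1$, and put $i=|T|$. We show that some subset of $S$ has score at least $\ell(T)+\Gamma$.

If $\ell(T)\le0$, take $S$ itself, since $\ell(S)\ge(r^2+\Gamma)-r^2=\Gamma$.

Otherwise $d_T^2<u_i$. Since also $d_S^2\le r^2\le u_i$, (B2) gives $d^2_{S\cap T}\le2\kappa u_i$. Moreover $|S\cap T|\le i-k-1$, so $u_{|S\cap T|}\ge(2\kappa+2)u_i$. Thus
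$$\ell(S\cap T)\ge2u_i\ge\ell(T)+\Gamma .$$

There are at most $2^\nu$ models. By (B1), the posterior odds against $|T\setminus S|\le k$ are less than $\tau$. This proves $\mathrm{FWER}_k(\tau)\le\alpha$.

*Step 4. Establish power.* Suppose $|z_j|\ge2\sqrt{u_0}$. Every model $T$ that omits $j$ has
$$d_T\ge|\langle a_j,Y\rangle|\ge2\sqrt{u_0}-r\ge\sqrt{u_0},$$
so $\ell(T)\le0$. The full model has score $u_\nu\ge\Gamma$. By (B1), $\mathrm{PO}_j>\tau'$.

Finally, $r^2+\Gamma=O(\nu)$, which gives the stated bound on $z_k^*(\Sigma)$. ∎
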